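# Covariate-Dependent Mixing Reopens the Statistical-Computational Gap in Sparse Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $s$-sparse regression with Gaussian design and signal-to-noise ratio $\gamma$, in which a sample is linear with probability $\alpha$ and otherwise has the sign of its signal randomized. This model is known to have no statistical-computational gap, up to logarithms, when $\gamma\le\alpha^2$. We ask what happens when the probability of a linear sample is an unknown function of the covariate that is at least $\alpha$, either pointwise or on average.

For both classes we determine, up to logarithmic factors, the sample size needed to estimate the direction to constant accuracy with polynomially many statistical queries. We attain it in polynomial time from i.i.d. samples. We assume that $\alpha$ and $\gamma$ are small and at least inverse polynomial in the dimension $d$, that $s$ lies between a large constant and $\sqrt d/2$, and, for the average class, that $\gamma\ge\alpha^6/s$.

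In the pointwise class the data only become more linear, and the minimax sample size is unchanged. Even so, a gap opens throughout $\gamma\le\alpha^2$. In both classes, an optimal estimator uses the signs of the responses to find a weak correlation and their squares to amplify it.

## 1 Introduction

Wang, Yang and Wang [14] study sparse single index models that mix two links. One link is visible to the first-order Stein identity and is chosen with probability $\alpha$. The other is visible only to the second-order identity. Their hard instance mixes linear regression with symmetric mixed regression. Written as sample sizes and without logarithms, their minimax and computational rates are

$$
n^*=\frac{s}{\gamma^2}\wedge\frac{s}{\alpha^2\gamma}
\qquad\text{and}\qquad
\frac{s^2}{\gamma^2}\wedge\frac{s}{\alpha^2\gamma}. \tag{1.1}
$$

The two agree when $\gamma\le\alpha^2$, so enough linear samples remove the gap.

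In that model the link is chosen independently of the covariate. We ask whether it matters *which* samples are linear. We let the linear link be chosen with an unknown probability $a(X)$, which we call the gate.

Suppose first that $a(x)\ge\alpha$ for every $x$. Such data can be produced from the original model by repairing some of the randomized signs. The minimax sample size remains $n^*$, and efficient testing still succeeds at the second rate in (1.1). Efficient estimation, however, becomes harder. Under Assumption 2.1, and for $s\ge\alpha^{-2/3}$, its cost in the statistical query model is as follows, up to logarithms.

| Signal-to-noise ratio | Gate $a\equiv\alpha$ | Worst gate $a\ge\alpha$ |
|---|---|---|
| $\gamma\le\alpha^{7/3}$ | $s/(\alpha^2\gamma)$ | $s/(\alpha^{7/3}\gamma)$ |
| $\alpha^{7/3}\le\gamma\le\alpha^{4/3}$ | $s/(\alpha^2\gamma)$ | $s/(\alpha^{14/9}\gamma^{4/3})$ |
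| $\alpha^{4/3}\le\gamma\le s\alpha^2$ | $s/(\alpha^2\gamma)$ | $s/(\alpha^2\gamma)$ |
| $\gamma\ge s\alpha^2$ | $s^2/\gamma^2$ | $s^2/\gamma^2$ |

We also treat smaller $s$, and gates for which only $\mathbb E\,a(X)\ge\alpha$ is known. All the rates come from one variational formula, (3.2).

The formula reflects a tension between the two Stein identities. A gate can expose a component of the signal of size $\delta$ and use it to cancel first-order information about the remainder. A larger $\delta$ permits more cancellation, but it also gives the second-order identity a better starting point. The worst gate balances these effects, and our estimator switches from one identity to the other at the same $\delta$.

**Related work.** Computational lower bounds for balanced mixtures of sparse regressions appear in [8, 2, 1]. Arpino and Venkataramanan [1] also show that thresholding removes the barrier for mixtures with fixed unequal weights. These results, like [14] and the generative exponent theory of [4], concern responses that depend on $X$ only through the signal directions. A gate breaks that assumption. Moitra, Perry and Wein [11] showed that helpful changes to the data can move an information-theoretic threshold in community detection. For our pointwise class the loss is computational.

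The sign of $Y$ is a noisy halfspace label, and we borrow from the literature on such labels.

- Mirror descent on samples from a thin band is used in [16, 15]. For pointwise gates, the schedule of [15] uses on the order of $d/(\alpha^3\gamma^{3/2})$ samples. An average gate can vanish on the band altogether.
- Reweighting samples to refute a candidate is the certificate method of [3, 6].
- Sign-matching polynomials, and the passage from biased to homogeneous halfspaces in lower bounds, appear in [6].

Our algorithm adds a quadratic reweighting, learned over the semidefinite relaxation of [5]. Our lower bound combines new gates with the correlation method of [9] and the Hermite calculus of [7, 4].

**Notation.** Constants $C,c>0$ may change from line to line and may depend on the fixed numbers $\mu,\nu$ below. The symbols $\widetilde O,\widetilde\Omega$ also hide powers of $\log d$, and $d$ is sufficiently large. We write $\phi,\Phi$ for the standard normal density and distribution function, and $H_k$ for the orthonormal Hermite polynomials. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

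## 2 Background

This section defines the statistical model and the model of computation.

### 2.1 The gated model

Let $\mathcal G(s)$ be the set of unit vectors in $\mathbb R^d$ with at most $s$ nonzero entries, and let $\beta^*=\sqrt\gamma\,v$ with $v\in\mathcal G(s)$. Let $X\sim N(0,I_d)$, $\epsilon\sim N(0,1)$ and a Rademacher sign $\eta$ be independent. Given these variables, set

$$
Y=\begin{cases}X^\top\beta^*+\epsilon,&\text{with probability }a(X),\\ \eta\,X^\top\beta^*+\epsilon,&\text{with probability }1-a(X).\end{cases}\tag{2.1}
$$

The measurable gate $a:\mathbb R^d\to[0,1]$ is unknown and may depend on $v$. It belongs to one of the classes

$$
\mathcal A_{\rm pt}=\{a:\ a(x)\ge\alpha\text{ for all }x\},\qquad
\mathcal A_{\rm av}=\{a:\ \mathbb E\,a(X)\ge\alpha\}.
$$

The class and the parameters $s,\alpha,\gamma$ are known. An estimator returns a unit vector $\widehat v$, with loss $\operatorname{dist}(\widehat v,v)=\|\widehat v-v\|_2\wedge\|\widehat v+v\|_2$. We fix an accuracy $\nu\in(0,1/2]$ and an exponent $\mu\ge1$.

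**Assumption 2.1.** We have $d^{-\mu}\le\alpha,\gamma\le10^{-4}$ and $s_0\le s\le\sqrt d/2$, where $s_0$ is a large constant depending on $\mu$. For $\mathcal A_{\rm av}$ we also assume $\gamma\ge\alpha^6/s$.

This assumption is in force throughout. We have not optimized numerical constants.

### 2.2 The statistical oracle

**Definition 2.2 ([9]).** An oracle with sample size $n$ receives a query $q:\mathbb R^{d+1}\to[0,1]$. If $p=\mathbb E\,q(Y,X)$, it may return any number within $n^{-1}\vee\sqrt{p(1-p)/n}$ of $p$.

The lower bounds of [14] use a variant of this oracle. Oracle algorithms may be adaptive and randomized, and only their number of queries is restricted.

## 3 Main Results

We first give the sample size needed without computational constraints, and then the computational lower bound.

**Proposition 3.1.** Over $\mathcal A_{\rm pt}$, some estimator attains loss at most $\nu$ with probability $1-O(1/d)$ from $Cn^*\log d$ samples. With at most $cn^*\log d$ samples, every estimator has loss above $1/2$ with probability at least $1/2$ on some instance. Over $\mathcal A_{\rm av}$, a sample size of $Cs\log d/\gamma^2$ suffices.

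*Proof.* Given in §5.1. □

Put $b=\alpha^{1/3}\vee s^{-1/2}$. For $\delta\in[0,1]$, define

$$
J_{\rm pt}(\delta)=\alpha^2\Big(1\wedge\frac b\delta\Big),\qquad
J_{\rm av}(\delta)=\frac{\alpha^6}{1+s\delta^2\,\mathbb 1\{\delta\ge\alpha\}}. \tag{3.1}
$$

With $J$ the function for the class under consideration, let

$$
I(\delta)=\gamma J(\delta)+\gamma^2\delta^2+\frac{\gamma^2}{s},\qquad
\bar n=\sup_{0\le\delta\le1}\frac{s}{I(\delta)}. \tag{3.2}
$$

Each term of $I$ corresponds to a step of our estimator. Finding a candidate with correlation $\delta$ from the signs of the responses costs $s/(\gamma J(\delta))$ samples. Completing the estimate from their squares costs $s/(\gamma^2\delta^2)$. Correlation $s^{-1/2}$ is free, because some coordinate vector has it.

Up to constants, the supremum is attained at $\delta=0$ or at one other point. That point is $1\wedge(\alpha^2b/\gamma)^{1/3}$ for $\mathcal A_{\rm pt}$, and $\alpha\vee(\alpha^6/(s\gamma))^{1/4}$ for $\mathcal A_{\rm av}$. Substituting gives

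$$
\bar n_{\rm pt}\asymp\frac{s^2}{\gamma^2}\wedge\bigg[\frac{s}{\alpha^2\gamma}\vee\bigg(\frac{s}{\alpha^2b\gamma}\wedge\frac{s}{(\alpha^2b)^{2/3}\gamma^{4/3}}\bigg)\bigg], \tag{3.3}
$$

$$
\bar n_{\rm av}\asymp\frac{s^2}{\gamma^2}\wedge\bigg[\frac{s}{\alpha^6\gamma}\vee\bigg(\frac{s}{\alpha^2\gamma^2}\wedge\frac{s^{3/2}}{\alpha^3\gamma^{3/2}}\bigg)\bigg]. \tag{3.4}
$$

**Theorem 3.2.** Consider either class under Assumption 2.1, and let $n\le c\bar n$ for a sufficiently small $c=c(\mu)$. For every algorithm making at most $d^\mu$ queries, there are $v\in\mathcal G(s)$, a gate in the class and an oracle with sample size $n$ such that $\operatorname{dist}(\widehat v,v)>1/2$ with probability $1-O(1/d)$.

*Proof.* Given in §5.2. □

When $\gamma\le\alpha^2$, the ratio $\bar n_{\rm pt}/n^*$ is at least of order $\alpha^{-2/9}\wedge s^{1/3}$. It rises to $\alpha^{-1/3}\wedge s^{1/2}$ as $\gamma$ decreases.

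**Remark 3.3.** Pointwise gates do not make testing harder. We have $v^\top\mathbb E[YX]\ge\alpha\sqrt\gamma$, so $\|\mathbb E[YX]\|_\infty\ge\alpha\sqrt{\gamma/s}$. By (4.2) below, $\max_j\mathbb E[(Y^2-1-\gamma)X_j^2]\ge2\gamma/s$. Both quantities vanish when $Y\sim N(0,1+\gamma)$ is independent of $X$. Estimating these $2d$ means therefore gives a test at the second rate in (1.1), up to logarithms. Thus Theorem 3.2 also separates testing from estimation.

## 4 Upper Bounds

We now construct an estimator that matches Theorem 3.2. Write $z=v^\top X$ and $h(z)=2\Phi(\sqrt\gamma z)-1$. From (2.1),

$$
\mathbb E[\operatorname{sign}(Y)\mid X]=a(X)h(z). \tag{4.1}
$$

The function $h$ is odd and increasing. It satisfies $|h(z)|\le\sqrt\gamma|z|$, and $h(y)\ge\sqrt\gamma\,y/2$ for $y\in[0,1]$.

The gate does not affect $\mathbb E[Y^2\mid X]=1+\gamma z^2$. The second-order Stein identity then gives, for every unit vector $u$,

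$$
\Gamma(u):=\mathbb E\big[(Y^2-1-\gamma)(u^\top X)X\big]=2\gamma\,(u^\top v)\,v. \tag{4.2}
$$

To use (4.2) we need a vector correlated with $v$. We find one by running online learners over the sets

$$
\mathcal K_1=\{w:\|w\|_1\le\sqrt s\},\qquad
\mathcal K_2=\{W\succeq0:\operatorname{tr}W=1,\ \|W\|_1\le s\},
$$

which contain $v$ and $vv^\top$, respectively.

We use the following standard guarantee [13]. Let $\mathcal K\subset\mathbb R^p$ be compact and convex, with $\ell_1$-radius at most $B_1$. Suppose the gain vectors $g_1,\dots,g_m$ satisfy $\|g_i\|_\infty\le B_2$. Mirror descent with regularizer $\|\cdot\|^2_{1+1/\log p}$ chooses $x_i\in\mathcal K$ before seeing $g_i$ and ensures

$$
\sum_{i\le m}\langle g_i,x-x_i\rangle\le CB_1B_2\sqrt{m\log p}\quad\text{for all }x\in\mathcal K. \tag{4.3}
$$

For $\mathcal K_1$ and $\mathcal K_2$, each update is a convex program that can be solved to the required inverse polynomial accuracy in polynomial time.

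**Screening procedure.** Let $R=C\sqrt{\log d}$ with $C$ large. The parameters are a target correlation $\theta\in(0,1)$, a width $\rho>0$, a switch $\chi\in\{0,1\}$ and a number of rounds $m$. They are specified in §6.3. Put $\omega=1-\theta$ and $r=2\theta\rho$. When $\chi=0$, all instructions involving $W$ are omitted.

In each round the learners propose $(w,W)$. Let $u=w/\|w\|_2$, with $u=e_1$ if $w=0$, and let $\widetilde u$ be a top unit eigenvector of $W$. Add $\pm u$ and $\pm\widetilde u$ to a list. Then apply the first applicable rule.

1. If $\|w\|_2>2\theta$, give the learners the gains $(-u,\,0)$.
2. If $\lambda_{\max}(W)>\theta$, give them $(0,\,-r\widetilde u\widetilde u^\top)$.
3. Otherwise, draw fresh samples until $X$ falls in
$$
A=\{x:\ |u^\top x|\le\rho,\ \|x\|_\infty\le R,\ x^\top Wx\ge\omega/2\},
$$
and give them
$$
\operatorname{sign}(Y)\cdot\Big(X,\ -\chi\,\frac{w^\top X}{X^\top WX}\,XX^\top\Big). \tag{4.4}
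$$

When $\chi=1$, the total gain of the current proposal in (4.4) is exactly zero, whatever the gate does. The gain of $(v,vv^\top)$ is $\operatorname{sign}(Y)z$ multiplied by a factor that is positive except with negligible probability.

**Theorem 4.1.** Consider either class under Assumption 2.1. There is a polynomial-time estimator that uses $\widetilde O(\bar n)$ i.i.d. samples and, for every $v\in\mathcal G(s)$ and every gate in the class, has loss at most $\nu$ with probability $1-O(1/d)$. The same loss is attainable with polynomially many queries to any oracle with sample size $\bar n\log^Cd$.

*Proof.* Given in §5.3. □

Theorems 3.2 and 4.1 identify $\bar n$ as the computational sample size in the oracle model, up to logarithmic factors. As in [14], the lower bound concerns oracle algorithms and not all polynomial-time algorithms.

## 5 Proof of Main Results

This section derives the results above from four lemmas, which are proved in §6. We repeatedly use the median-of-means bound. It says that $n\ge C\log(kd)$ samples estimate $k$ means of variables with bounded variance to within $C\sqrt{\log(kd)/n}$, simultaneously with probability $1-1/d$.

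### 5.1 Proof of Proposition 3.1

The first lemma selects an accurate vector from a list.

**Lemma 5.1.** Let $a\in\mathcal A_{\rm pt}$. Suppose a list $\mathcal L$ of unit vectors contains $u^*$ with $\|u^*-v\|_2\le\nu/(60R)$. Then $C\log(d|\mathcal L|)/(\alpha^2\gamma)$ fresh samples suffice to select a vector within $\nu$ of $v$, with probability $1-1/d$ and in time polynomial in $d$ and $|\mathcal L|$. An oracle with this sample size also suffices.

Let $\mathcal L$ be a $\nu/(60R)$-net of $\mathcal G(s)$ with $\log|\mathcal L|=O(s\log d)$. Lemma 5.1 gives the sample size $Cs\log d/(\alpha^2\gamma)$.

For any gate, $Cs\log d/\gamma^2$ samples estimate $u^\top\Gamma(u)=2\gamma(u^\top v)^2$ to within $\gamma\nu^2/8$ for all $u\in\mathcal L$. The maximizer of these estimates satisfies $(u^\top v)^2\ge1-\nu^2/2$, so its loss is at most $\nu$. This proves both upper bounds.

For the lower bound, take $a\equiv\alpha$ and put $x=\gamma/(1+\gamma)$. By [14, (C.10)], the $\chi^2$-divergence of one sample from $N(0,1+\gamma)\otimes N(0,I_d)$ is

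$$
\frac{\alpha^2x+x^2}{1-x^2}\le2(\alpha^2\gamma+\gamma^2).
$$

This also bounds the Kullback–Leibler divergence. The Gilbert–Varshamov bound gives $\exp(cs\log d)$ vectors in $\mathcal G(s)$ with pairwise inner products in $[0,1/4]$. Their pairwise losses exceed $1$, and Fano's inequality completes the proof. □

### 5.2 Proof of Theorem 3.2

Set $C_0=4000$. For $\delta\in[0,1/2]$ and a unit vector $u\perp e_1$, let $v_u=\delta e_1+\sqrt{1-\delta^2}\,u$. The next lemma shows that a gate can hide $u$.

**Lemma 5.2.** For either class and every $\delta\in[0,1/2]$, there are gates $a_u$ in the class and a distribution $\mathbb P_0$ with the following property. Let $\mathbb P_u$ be the law of (2.1) with direction $v_u$ and gate $a_u$, and let $L_u=d\mathbb P_u/d\mathbb P_0$. Then

$$
\mathbb E_0[(L_u-1)(L_{u'}-1)]=\sum_{k\ge1}\lambda_k\,(u^\top u')^k,
$$

where $\lambda_k\ge0$ and

$$
\lambda_1\le C\,I(\delta/C_0),\qquad \lambda_k\le Cks\,I(\delta/C_0)\ \ (k\ge2),\qquad \sum_k\lambda_k\le C .
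$$

Let $\delta_0=1/(2C_0)$, which is at least $\alpha$. By (3.1), $I(\delta_0)\le CI(\delta')$ for all $\delta'\in[\delta_0,1]$. We can therefore fix $\delta\in[0,1/2]$ with $I(\delta/C_0)\le Cs/\bar n$.

We draw $u$ from a polynomial design [12]. Let $K=\lceil6\mu\rceil+3$ and choose a prime $\mathsf p\in[\sqrt d/2,\sqrt d]$. Identify $\{1,\dots,s-1\}\times\mathbb F_{\mathsf p}$ with a subset of the coordinates $2,\dots,d$. Let $\mathcal U$ consist of the normalized indicators of the graphs of polynomials of degree at most $K$. Then $v_u\in\mathcal G(s)$ for $u\in\mathcal U$, and

$$
|\mathcal U|\ge cd^{3\mu+2},\qquad 0\le u^\top u'\le\frac K{s-1}\le\frac1{32}\quad(u\ne u').
$$

By Lemma 5.2, distinct members satisfy $\mathbb E_0[(L_u-1)(L_{u'}-1)]\le C/\bar n$. This is at most $1/(4n)$ when $n\le c\bar n$.

For a query $q$, let $p_0$ and $p_u$ be its means under $\mathbb P_0$ and $\mathbb P_u$. Our oracle returns $p_0$ whenever Definition 2.2 permits, and $p_u$ otherwise. In the second case we say that $q$ exposes $u$. If so,

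$$
\operatorname{Var}_0(q)\le p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|\le2n(p_u-p_0)^2 .
$$

Let $\mathcal S$ be a nonempty set of exposed vectors for which $p_u-p_0$ has the same sign. The Cauchy–Schwarz inequality gives

$$
\frac1{2n}\le\mathbb E_0\bigg[\Big(\frac1{|\mathcal S|}\sum_{u\in\mathcal S}(L_u-1)\Big)^2\bigg]\le\frac C{|\mathcal S|}+\frac1{4n}.
$$

Each query therefore exposes at most $Cn\le Cs^2/\gamma^2\le Cd^{2\mu+1}$ vectors.

Fix the algorithm's random bits and run it with the answers $p_0$, obtaining an output $\widehat v$. Its run under $\mathbb P_u$ is identical for all but $Cd^{3\mu+1}$ vectors $u$.

If $\widehat v^\top u\ge1/4$ throughout a set $\mathcal S\subseteq\mathcal U$, averaging over $\mathcal S$ gives $1/16\le1/|\mathcal S|+1/32$. Hence at most $64$ vectors have $|\widehat v^\top u|\ge1/4$. All others satisfy $|\widehat v^\top v_u|\le3/4$, and so have loss above $1/2$. Averaging over $u$ and the random bits proves the theorem. □

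### 5.3 Proof of Theorem 4.1

We need one lemma for each Stein identity. Both hold with probability $1-O(1/d)$ and in polynomial time. Both also hold with polynomially many queries to an oracle of the stated sample size.

**Lemma 5.3.** For $\delta\in(0,1]$, screening with $\widetilde O(s/(\gamma J(\delta)))$ samples produces a list of polynomial size that contains $u$ with $u^\top v=\widetilde\Omega(\delta)$. For $\mathcal A_{\rm pt}$ and $\delta=1$, it can ensure $\|u-v\|_2\le\nu/(60R)$.

**Lemma 5.4.** Given a list of polynomial size that contains $u$ with $|u^\top v|\ge\delta$, we can attain loss at most $\nu$ with $\widetilde O(s/(\gamma^2\delta^2))$ fresh samples.

If $\bar n\ge s^2/(4\gamma^2)$, apply Lemma 5.4 to the coordinate vectors, with $\delta=s^{-1/2}$.

Otherwise, put $\delta_1=\sqrt{s/(4\bar n\gamma^2)}$ and $\delta=\delta_1\wedge1$. The last two terms of $I(\delta)$ are each at most $s/(4\bar n)$, whereas $I(\delta)\ge s/\bar n$. Hence $\gamma J(\delta)\ge s/(2\bar n)$, and Lemma 5.3 uses $\widetilde O(\bar n)$ samples.

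If $\delta_1\le1$, Lemma 5.4 finishes with another $\widetilde O(\bar n)$ samples. This always happens for $\mathcal A_{\rm av}$, because $\gamma\ge\alpha^6/s$ implies $I(1)\le3\gamma^2$ and so $\bar n\ge s/(3\gamma^2)$.

If $\delta_1>1$, the class is $\mathcal A_{\rm pt}$ and $\delta=1$. We then use the second part of Lemma 5.3, followed by Lemma 5.1. The latter needs only $\widetilde O(1/(\alpha^2\gamma))$ samples, which is within the screening budget. □

## 6 Proof of Lemmas

It remains to prove the four lemmas of §5.

### 6.1 Proof of Lemma 5.1

Put $y=\nu/30$ and define

$$
T(u,u')=\mathbb E\big[\operatorname{sign}(Y)\,\mathbb 1\{u^\top X\ge y,\ u'^\top X\le-y\}\big].
$$

If $\|u-u'\|_2\ge\nu/2$, the event in this expectation has probability at least $\nu/(4\pi)-y\ge y$. Also, $|z-u^{*\top}X|\le y/2$ outside an event of probability $2e^{-R^2/2}$. By (4.1) and the choice of $R$, every $u$ with $\|u-u^*\|_2\ge\nu/2$ satisfies

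$$
T(u^*,u)\ge\alpha\sqrt\gamma\,y^2/8,\qquad T(u,u^*)\le-\alpha\sqrt\gamma\,y^2/8 .
$$

Estimate all values of $T$ to within $\alpha\sqrt\gamma\,y^2/16$. The stated sample size suffices, by Hoeffding's inequality or by querying positive and negative parts.

Return any $u$ such that $\widehat T(u,u')>0$ for all $u'\in\mathcal L$ with $\|u-u'\|_2\ge\nu/2$. The vector $u^*$ qualifies, and no vector at distance $\nu/2$ or more from $u^*$ does. □

### 6.2 Proof of Lemma 5.2

Write

$$
\kappa=\sqrt{1-\delta^2},\quad t=\delta X_1,\quad N=u^\top X,\quad z=t+\kappa N,\quad M=1+|t|+|N|.
$$

Let $\mathbb E_N$ integrate over $N$ only, and put $\widetilde{\mathbb E}f=\mathbb E[e^{t^2/2}f(t)]$. This weighted measure has mass at most $2$ and, when $\delta>0$, density at most $1/\delta$.

Let $\alpha_*=\alpha$ for $\mathcal A_{\rm pt}$ and $\alpha_*=\alpha^3$ for $\mathcal A_{\rm av}$. We use the bound $|H_k\phi|\le1$, which follows from Cramér's inequality, and the identity $(H_k\phi)'=-\sqrt{k+1}\,H_{k+1}\phi$.

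We first construct a gate $a(t,N)\le3/4$ in each class such that the coefficients $f_k(t)=\mathbb E_N[azH_k(N)]$ satisfy

$$
\widetilde{\mathbb E}f_1^2\le CJ(\delta/C_0),\qquad
\widetilde{\mathbb E}f_k^2\le Cks\,J(\delta/C_0)\quad(k\ge2), \tag{6.1}
$$

and such that

$$
\mathbb E_N\big[a|z|^j|N|\big]\le C\alpha_*\big(\mathbb E_NM^{2j}\big)^{1/2}\quad(j\ge3). \tag{6.2}
$$

**The pointwise gate.** Assumption 2.1 gives $b\le1/10$. For $|t|<10b$, set $a=\alpha$. Then $|f_1|\le\alpha$ and $f_k=0$ for $k\ge2$.

For $|t|\ge10b$, let $\ell=|t|\wedge1$, and let $S_t$ be the interval between $0$ and $-\operatorname{sign}(t)\ell/2$. When $N\in S_t$ we have $|t|/2\le|z|\le|t|$ and $zN\le0$. Therefore

$$
-\mathbb E_N\big[zN\,\mathbb 1\{N\in S_t\}\big]\ge\frac{|t|}2\,\phi(1/2)\,\frac{\ell^2}8\ge\frac{|t|\ell^2}{50}.
$$

Set $a=\alpha+g(t)\mathbb 1\{N\in S_t\}$, with $g(t)$ chosen so that $f_1(t)=0$. Since $\mathbb E_N[zN]=\kappa$ and $b^3\ge\alpha$,

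$$
0\le g(t)\le\frac{50\alpha}{|t|\ell^2}\le\frac1{20}.
$$

Thus $\alpha\le a\le3/4$. For $k\ge2$ we have $\mathbb E_N[zH_k]=0$, so $|f_k|\le g(t)|t|\ell/2\le25\alpha/\ell$. The mass and density bounds now yield

$$
\widetilde{\mathbb E}f_1^2\le C\alpha^2\Big(1\wedge\frac b\delta\Big),\qquad
\widetilde{\mathbb E}f_k^2\le C\alpha^2\Big(\frac1{b^2}\wedge\frac1{b\delta}\Big).
$$

This proves (6.1), because $b^{-2}\le s$ and $J$ is nonincreasing. The added part of the gate contributes at most $g(t)|t|^j\ell^2/8\le7\alpha|t|^{j-1}$ to (6.2). The constant part is handled by Cauchy–Schwarz.

**The average gate.** Put $\zeta=50\alpha$. Our gates vanish when $|z|>\zeta$, which gives (6.2). Since $z$ is odd and $H_k\phi$ is $\sqrt{k+1}$-Lipschitz,

$$
\big|\mathbb E_N[z\,\mathbb 1\{|z|\le\zeta\}H_k]\big|
=\frac1\kappa\bigg|\int_{-\zeta}^{\zeta}z\,(H_k\phi)\Big(\frac{z-t}\kappa\Big)dz\bigg|
\le\sqrt{k+1}\,\zeta^3. \tag{6.3}
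$$

If $\delta<C_0\alpha$ or $\delta<s^{-1/2}$, take $a=\frac12\mathbb 1\{|z|\le\zeta\}$. Then $\mathbb Ea\ge\alpha$ and $J(\delta/C_0)\ge\alpha^6/2$, so (6.3) proves (6.1).

In the remaining case, set $a=0$ unless $\delta/2\le|t|\le2\delta$, an event of probability at least $1/2$. On this event take

$$
a=\big(\tfrac12+g(t)\operatorname{sign}(z)\big)\mathbb 1\{|z|\le\zeta\}.
$$

Here $\zeta\le\delta/4$. So when $|z|\le\zeta$, the variable $N=(z-t)/\kappa$ has a fixed sign and satisfies $\delta/4\le|N|\le1.3$. In particular $\phi(N)\ge1/6$, and

$$
\big|\mathbb E_N[|z|N\,\mathbb 1\{|z|\le\zeta\}]\big|\ge\delta\zeta^2/24 .
$$

By (6.3), we can make $f_1(t)=0$ with $|g(t)|\le17\zeta/\delta\le1/4$. Then $0\le a\le3/4$ and $\mathbb Ea\ge\zeta/24\ge\alpha$. For $k\ge2$,

$$
|f_k|\le\sqrt{k+1}\,\zeta^3+2|g(t)|\zeta^2\le C\sqrt k\,\alpha^3/\delta .
$$

Since $s\delta^2\ge1$, we have $\alpha^6/\delta^2\le2sJ(\delta/C_0)$. This proves (6.1).

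**The correlations.** Let $p(y\mid t,N)$ be the conditional density of $Y$, and let $p(y\mid t)=\mathbb E_N\,p(y\mid t,N)$. Under $\mathbb P_0$, draw $X\sim N(0,I_d)$ and then $Y\sim p(\cdot\mid t)$. This distribution does not depend on $u$. Expand

$$
L_u=\frac{p(Y\mid t,N)}{p(Y\mid t)}=1+\sum_{k\ge1}\Lambda_k(Y,t)H_k(u^\top X).
$$

Under $\mathbb P_0$, the pair $(Y,t)$ is independent of $X_2,\dots,X_d$. Hermite orthogonality therefore gives the claimed series, with $\lambda_k=\mathbb E_0\Lambda_k^2$.

Let $F_j=z^j$ for even $j$ and $F_j=az^j$ for odd $j$. Then

$$
\frac{p(y\mid t,N)}{\phi(y)}=e^{-\gamma z^2/2}\big[\cosh(\sqrt\gamma zy)+a\sinh(\sqrt\gamma zy)\big]=\sum_{j\ge0}\frac{\gamma^{j/2}}{\sqrt{j!}}F_jH_j(y).
$$

As $a\le3/4$, this is at least $e^{-z^2/2}/4$. Jensen's inequality gives $p(y\mid t)\ge\phi(y)e^{-t^2/2}/7$. Parseval's identity in $y$ now shows that

$$
\lambda_k\le7\sum_{j\ge1}\frac{\gamma^j}{j!}\,\widetilde{\mathbb E}\big(\mathbb E_N[F_jH_k]\big)^2. \tag{6.4}
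$$

Because $\gamma\le10^{-4}$ and $\delta\le1/2$, we have

$$
\widetilde{\mathbb E}\,\mathbb E_N[M^6e^{\gamma M^2}]\le C,\qquad \widetilde{\mathbb E}\,\mathbb E_N[t^2M^2e^{\gamma M^2}]\le C\delta^2 .
$$

Sum (6.4) over $k$ and apply Bessel's inequality. The terms $j\ge2$ contribute at most $C\gamma^2$ in total, and the term $j=1$ contributes at most $C\gamma$. This bounds $\sum_k\lambda_k$. Together with (6.1) and $\gamma^2\le sI(\delta/C_0)$, it also gives the bound on $\lambda_k$ for $k\ge2$.

For $k=1$, we separate three kinds of terms.

- The term $j=1$ is at most $C\gamma J(\delta/C_0)$, by (6.1).
- For even $j$ we have $\mathbb E_N[(\kappa N)^jN]=0$, so $|\mathbb E_N[z^jN]|\le j|t|(\mathbb E_NM^{2j-2})^{1/2}$. These terms sum to at most $C\gamma^2\delta^2$.
- By (6.2), the odd terms $j\ge3$ sum to at most $C\gamma^3\alpha_*^2$. If $\delta\ge\alpha$, this is at most $C\gamma^2\delta^2$. If $\delta<\alpha$, then $\alpha_*^2=J(\delta/C_0)$.

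Thus $\lambda_1\le CI(\delta/C_0)$. □

### 6.3 Proof of Lemma 5.3

We keep $\alpha_*$ from §6.2. Let $c_2$ be a sufficiently small absolute constant.

**Parameters.** For $\mathcal A_{\rm pt}$ we may assume $\delta\ge b$, since $J$ is constant on $[0,b]$. Take $\theta=\delta/2$, or $\theta=1-\frac12(\nu/(60R))^2$ for the second claim of the lemma. Set

$$
r=c_2\omega b/R,\qquad \rho=r/(2\theta)\le1,\qquad \chi=\mathbb 1\{s^{-1/2}>\alpha^{1/3}\}.
$$

For $\mathcal A_{\rm av}$, set

$$
\theta=c_2(\delta\vee\alpha)/R^2,\qquad \rho=R,\qquad \chi=\mathbb 1\{\delta\ge\alpha\}.
$$

In all cases $\omega=\widetilde\Omega(1)$, and

$$
r\le4c_2\omega/R,\qquad\text{with}\quad r\le4c_2\omega\,\alpha_*^{1/3}\ \text{ if }\chi=0. \tag{6.5}
$$

It suffices to show that the list acquires a vector with correlation above $\theta$. Call a round *unsuccessful* if, after its additions, the list has no such vector. Let $D$ be the total gain of $(v,vv^\top)$ minus that of $(w,W)$ in the round. We claim that in every unsuccessful round

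$$
\mathbb E[D\mid\text{past}]\ge\Delta\quad\text{for some fixed }\Delta=\widetilde\Omega(\alpha_*\sqrt\gamma). \tag{6.6}
$$

Under rule 1, $D\ge2\theta-\theta=\theta$. Under rule 2, $D\ge r(\theta-\theta^2)=r\theta\omega$. Both are $\widetilde\Omega(\alpha_*)$ for our parameters. We turn to rule 3.

**Signal in the accepted set.** Let $B=\{|u^\top X|\le\rho\}$ for $\mathcal A_{\rm pt}$, and let $B$ be the whole space for $\mathcal A_{\rm av}$. Since $1-(u^\top v)^2\ge\omega$,

$$
\mathbb P(|z|\le y\mid B)\le y/\sqrt\omega\quad\text{for all }y>0. \tag{6.7}
$$

Given $B$, each of $z,X_1,\dots,X_d$ is the sum of a term bounded by $1$ and a centered Gaussian of variance at most $1$. We show that

$$
\mathbb E[a\,h(z)z\,\mathbb 1_A\mid B]\ge c_1\omega\alpha_*\sqrt\gamma \tag{6.8}
$$

for an absolute constant $c_1>0$.

For $\mathcal A_{\rm pt}$, let $X_\perp$ be the projection of $X$ onto $u^\perp$, and put $Q=X_\perp^\top WX_\perp$. Then $\mathbb EQ=1-u^\top Wu\ge\omega$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge\omega/2)\ge1/12$.

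At least one of the two sign choices $\pm X_\perp$ makes $X^\top WX\ge Q$. Symmetry and the choice of $R$ therefore give $\mathbb P(A\mid B)\ge1/25$. This bound is immediate when $\chi=0$. By (6.7), the event $A\cap\{|z|>\sqrt\omega/50\}$ has conditional probability at least $1/50$. Since $a\ge\alpha$, (6.8) follows.

For $\mathcal A_{\rm av}$, we have $\|W\|_F^2\le\lambda_{\max}(W)\le\theta$. By [10, Lemma 1],

$$
\mathbb P\big(X^\top WX\le1-2\|W\|_F\sqrt y\big)\le e^{-y}.
$$

Taking $y=1/(16\theta)\ge R^2$ and using Gaussian tail bounds gives $\mathbb P(A^c)\le\alpha/4$. Hence $\mathbb E[a\,\mathbb 1_A\mathbb 1\{|z|>\alpha/4\}]\ge\alpha/2$, and the left side of (6.8) is at least $\alpha^3\sqrt\gamma/64$.

**Expected advantage.** On $A$, the number $t=w^\top X$ satisfies $|t|\le r$.

If $\chi=0$, then $D=\operatorname{sign}(Y)(z-t)$. Separating the cases $|z|>2r$ and $|z|\le2r$ gives

$$
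a\,h(z)(z-t)\ge\tfrac12a\,h(z)z-2\sqrt\gamma\,r^2\,\mathbb 1\{|z|\le2r\}.
$$

By (6.7), the subtracted term has conditional mean at most $4\sqrt\gamma\,r^3/\sqrt\omega$.

If $\chi=1$, then $D=\operatorname{sign}(Y)\,z\,(1-tz/X^\top WX)$. By (6.5), $|t|/X^\top WX\le1/(2R)$ on $A$. Therefore

$$
a\,h(z)z\Big(1-\frac{tz}{X^\top WX}\Big)\ge\tfrac12a\,h(z)z-\sqrt\gamma\,|z|^3\,\mathbb 1\{|z|>R\}.
$$

Here the subtracted term has conditional mean at most $C\sqrt\gamma\,e^{-R^2/4}$.

By (6.5) and the choices of $c_2$ and $R$, either error is at most $c_1\omega\alpha_*\sqrt\gamma/4$. So, for one fresh sample,

$$
\mathbb E[D\,\mathbb 1_A\mid B]\ge c_1\omega\alpha_*\sqrt\gamma/4. \tag{6.9}
$$

Dividing by $\mathbb P(A\mid B)\le1$ proves (6.6).

**Number of samples.** The vector gains have sup norm at most $R$, and the matrix gains at most $2\chi rR^2/\omega$. Put

$$
G=R\sqrt s+2\chi rR^2s/\omega .
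$$

Then $|D|\le2G$, and (4.3) gives $\sum_{i\le m}D_i\le CG\sqrt{m\log d}$.

Whether a round is unsuccessful is determined before it draws any samples. Replace $D_i$ by $\Delta$ in the other rounds and apply the Azuma–Hoeffding inequality. With probability $1-1/d$, either some round succeeds or

$$
\sum_{i\le m}D_i\ge m\Delta-CG\sqrt{m\log d}.
$$

For $m=\lceil C'G^2\log d/\Delta^2\rceil$ with $C'$ large, the second alternative contradicts the regret bound.

Each sample is accepted with probability at least $c(\rho\wedge1)$. By a Chernoff bound, $Cm/(\rho\wedge1)$ samples suffice with probability $1-1/d$. For $\mathcal A_{\rm pt}$, we have $G^2=\widetilde O(s)$ and $1/\rho=\widetilde O(\delta/b)$. For $\mathcal A_{\rm av}$, we have $G^2=\widetilde O(s(1+\chi s\delta^2))$ and $\rho\ge1$. In both cases the total is $\widetilde O(s/(\gamma J(\delta)))$.

**Oracle version.** In rule 3, use an estimate of the mean of (4.4) multiplied by $\mathbb 1_A/\mathbb P(B)$. Query the positive and negative parts of each entry of (4.4) on $A$, scaled by its sup-norm bound. Each such query has mean at most $\mathbb P(B)$.

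The resulting error in $D$ is at most $CG/\sqrt{n\mathbb P(B)}$. For $n\ge m/\mathbb P(B)$, this is less than half the bound in (6.9). The regret argument then applies deterministically. □

### 6.4 Proof of Lemma 5.4

Put $\tau=\nu\gamma\delta/(4\sqrt s)$. The variables in (4.2) have bounded variance. So $C\log d/\tau^2$ samples estimate every coordinate of every $\Gamma(u)$, for $u$ in the list, to within $\tau$.

For the oracle version, clip these variables at $\pm\log^3d$. Their tails are bounded by $C e^{-c\sqrt x}$, so the bias is smaller than any inverse power of $d$. An oracle with sample size $\widetilde O(\tau^{-2})$ then gives the same accuracy.

Soft-threshold the estimates at level $\tau$, and call the result $\widehat\Gamma(u)$. It vanishes outside the support of $v$, so

$$
\|\widehat\Gamma(u)-\Gamma(u)\|_2\le2\tau\sqrt s=\nu\gamma\delta/2 .
$$

Choose $\widehat u$ in the list to maximize $\|\widehat\Gamma(u)\|_2$. By (4.2), this maximum is at least $\gamma\delta$, and $\Gamma(\widehat u)$ is a nonzero multiple of $v$. The normalized vector $\widehat v=\widehat\Gamma(\widehat u)/\|\widehat\Gamma(\widehat u)\|_2$ therefore satisfies

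$$
\operatorname{dist}(\widehat v,v)\le\frac{2\|\widehat\Gamma(\widehat u)-\Gamma(\widehat u)\|_2}{\|\widehat\Gamma(\widehat u)\|_2}\le\nu. \qquad\square
$$
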